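# A Short Correctness Proof for Congruence-based Learning of Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of correctness and termination for the tree-based algorithm of Mayr et al. (2023), which learns a probabilistic deterministic finite automaton (PDFA) from a language model modulo an equivalence on distributions. The algorithm is decomposed into two tree operations that are safe for all arguments, so the bound on the number of states is independent of hypotheses and counterexamples. One clause of the original theorem needs a correction: an example shows that, with a sampling oracle, the output can be reducible. Its states are always inequivalent in the target. It is irreducible whenever it is exactly correct, and otherwise after a final quotient that leaves its error unchanged.

**Keywords:** Active automata learning. Classification trees. PDFA.

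## 1. Introduction

This paper concerns the guarantees that come with an automaton extracted from a language model. Such automata are used for verification, so the argument behind the extraction should itself be easy to check.

For regular languages, Kearns and Vazirani (1994) learn an automaton by growing a binary classification tree. Mayr et al. (2022) adapts this method to quantized next-symbol distributions, and Mayr et al. (2023) to any language model and any equivalence $\mathcal S$ on distributions. The main theorem of the latter (their Prop. 3.5 and Cor. 3.1) says that any output is an irreducible PDFA which is probably approximately correct (PAC), and that the algorithm stops on every $\mathcal S$-regular target. Its proof tracks a condition on pairs of leaves through three different ways of creating a leaf.

We observe that one way suffices: every leaf after the first comes from a failed search in the tree. A search cannot fail for a string equivalent to a stored one, so no class is stored twice. This gives two contributions: 1) a self-contained proof for the same algorithm and the same targets, which rests on one counting fact (Sec. 2) and two short propositions about trees (Sec. 3); 2) an example showing that the irreducibility clause, read literally, is false for a sampling oracle (Sec. 4). We prove that clause in the sense that the original argument establishes, and we prove it literally for exact outputs and for the quotient of any output. Termination and the PAC guarantee hold as originally stated. Sec. 5 compares the proof with earlier ones.

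## 2. Language models

Fix a finite alphabet $\Sigma$, with empty string $\lambda$. Let $\Delta$ be the set of probability distributions over $\Sigma$ extended with a terminal symbol. A *language model* is a total function $\mathcal L:\Sigma^*\to\Delta$.

### 2.1. Residuals

Fix any equivalence $\mathcal S$ on $\Delta$, written $=_{\mathcal S}$, and let $[\![\rho]\!]$ be the class of $\rho$. The *residual* of $u\in\Sigma^*$ is the function

$$\mathcal L_u(w)\triangleq[\![\mathcal L(uw)]\!],\qquad w\in\Sigma^*.$$

The congruence $u\equiv_{\mathcal S}v$ of Mayr et al. (2023) is the equality $\mathcal L_u=\mathcal L_v$. Throughout, $n$ is the number of distinct residuals of $\mathcal L$, and $\mathcal L$ is $\mathcal S$-*regular* when $n$ is finite. Two models are equivalent, $\mathcal L\equiv_{\mathcal S}\mathcal L'$, when $\mathcal L(u)=_{\mathcal S}\mathcal L'(u)$ for all $u$.

### 2.2. Irreducible automata

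A PDFA $A=(Q,q_{\rm in},\pi,\tau)$ has a finite state set $Q$, an initial state $q_{\rm in}$, and total functions $\pi:Q\to\Delta$ and $\tau:Q\times\Sigma\to Q$. Let $\tau^*(q,w)$ be the state reached from $q$ by reading $w$, and $\tau^*(w)\triangleq\tau^*(q_{\rm in},w)$. We regard $A$ as the language model $A(w)\triangleq\pi(\tau^*(w))$.

The *behavior* of a state $q$ is the function $w\mapsto[\![\pi(\tau^*(q,w))]\!]$. In particular, the behavior of $\tau^*(u)$ is the residual $A_u$. We call $A$ *irreducible* if its states are all reachable and have pairwise distinct behaviors.

**Proposition 2.1** *If $A\equiv_{\mathcal S}\mathcal L$ then $|Q|\ge n$. If moreover $|Q|\le n$, then $A$ is irreducible.*

**Proof** The behaviors of the reachable states are the $n$ functions $A_u=\mathcal L_u$. This takes at least $n$ states. With only $n$ states, none can be unreachable and no two can share a behavior. □

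The *quotient* $\overline A$ has the residuals of $A$ as states, with $A_\lambda$ initial. Its transition by $\sigma$ sends $A_u$ to $A_{u\sigma}$, which is well defined because $A_{u\sigma}(w)=A_u(\sigma w)$. Each state carries the distribution $A(u)$ of one string $u$ with that residual. Reading $w$ from $A_u$ leads to a distribution of class $A_{uw}(\lambda)=A_u(w)$, so each state is its own behavior. Hence

$$\overline A\text{ is irreducible and }\overline A\equiv_{\mathcal S}A. \tag{1}$$

It is computed from $A$ alone by the usual minimization (Moore (1956)).

## 3. Learning language models

The learner can test $=_{\mathcal S}$ and ask two kinds of queries. A membership query returns $\mathcal L(u)$. An equivalence query $\mathbf{EQ}(A)$ returns either $\bot$ or a *counterexample*, that is, a string $\gamma$ with $A(\gamma)\neq_{\mathcal S}\mathcal L(\gamma)$.

An *exact* oracle returns $\bot$ only if $A\equiv_{\mathcal S}\mathcal L$. The *sampling* oracle has a distribution $\mathcal D$ on $\Sigma^*$ and parameters $\varepsilon,\delta\in(0,1)$. At its $i$-th call, $i\ge1$, it draws $m_i\ge\varepsilon^{-1}(i\ln2-\ln\delta)$ fresh independent strings from $\mathcal D$. It returns a counterexample among them if there is one, and $\bot$ otherwise. The *error* of $A$ is the $\mathcal D$-probability of its set of counterexamples.

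### 3.1. Trees and walks

In a *tree* $T$, nodes are labeled with strings and arcs with classes of distributions. Arcs leaving the same node have different labels. The labels of the leaves form the set $Acc$ of *access strings*.

The *walk* of a string $v$ starts at the root and, at an inner node labeled $w$, follows the arc labeled $\mathcal L_v(w)$. It either ends at a leaf or gets *stuck* at a node that has no such arc. The walk depends on $v$ only through $\mathcal L_v$.

Trees are modified by two operations:

- $\mathit{sift}(v)$ returns the leaf where the walk of $v$ ends. If the walk gets stuck at a node $w$, it first attaches a new leaf $v$ to that node, by an arc labeled $\mathcal L_v(w)$.
- $\mathit{push}(u,x)$ replaces the leaf $u$ by a new inner node $x$ whose only child is $u$, under an arc labeled $\mathcal L_u(x)$.

Since *sift* only supplies a missing arc, it never alters a walk that already ends at a leaf.

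**Proposition 3.1** *Let $T$ be obtained from the single leaf $\lambda$ by any sequence of calls to sift and push. Then the walk of each access string ends at its own leaf. Hence distinct leaves have distinct residuals, and there are at most $n$ leaves.*

**Proof** The walk of $u$ ends at the leaf $u$ when that leaf is created. The only later call that alters this walk is $\mathit{push}(u,x)$, which adds the very arc that $u$ follows. Strings with equal residuals have the same walk, so they cannot label different leaves. □

### 3.2. Tree-based learning

The procedure $\mathit{build}(T)$ computes the PDFA $A$ with

$$Q\triangleq Acc,\qquad q_{\rm in}\triangleq\lambda,\qquad\pi(u)\triangleq\mathcal L(u),\qquad\tau(u,\sigma)\triangleq\mathit{sift}(u\sigma),$$

starting over whenever *sift* adds a leaf. When it returns, the walk of $u\sigma$ ends at $\tau(u,\sigma)$ for all $u\in Q$ and $\sigma\in\Sigma$.

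Given a counterexample $\gamma$ to $A$, the procedure *update* selects three strings $u,v,x$:

- If $T$ is a single leaf, it takes $(u,v,x)\triangleq(\lambda,\gamma,\lambda)$.
- Otherwise, it sifts the prefixes of $\gamma$ by increasing length, up to the first one on which *sift* and $\tau^*$ disagree, and writes this prefix as $v\sigma$ with $\sigma\in\Sigma$. It takes $u\triangleq\tau^*(v)$ and $x\triangleq\sigma w$, where $w$ labels the lowest common ancestor of the leaves $\mathit{sift}(v\sigma)$ and $\tau^*(v\sigma)$.

It then calls $\mathit{push}(u,x)$ followed by $\mathit{sift}(v)$. From the first update on, the root is therefore an inner node labeled $\lambda$.

**Algorithm 1** The tree-based learner, in terms of *sift* and *push*.

```
T ← the single leaf λ
loop
    A ← build(T);  γ ← EQ(A)
    if γ = ⊥ then return A
    update(T, A, γ)
end
```

**Proposition 3.2 (Strict progress)** *Every call to update in Algorithm 1 is well defined, and it replaces the leaf $u$ by an inner node $x$ with two children, $u$ and a new leaf $v$.*

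**Proof** It suffices to show that $u,v,x$ exist, that the walk of $v$ ends at $u$, and that $\mathcal L_v(x)\neq\mathcal L_u(x)$. Indeed, after $\mathit{push}(u,x)$ the walk of $v$ then gets stuck at the new node.

If $T$ is a single leaf, all walks end there, and $\mathcal L(\gamma)\neq_{\mathcal S}A(\gamma)=\mathcal L(\lambda)$, as required.

Otherwise, *sift* and $\tau^*$ agree on $\lambda$ by Prop. 3.1. They disagree on $\gamma$: for $q=\tau^*(\gamma)$ we have $\mathcal L(q)=A(\gamma)\neq_{\mathcal S}\mathcal L(\gamma)$, so the walks of $q$ and $\gamma$ part at the root, and the former ends at $q$. Thus $v\sigma$ exists and, by its minimality, the walk of $v$ ends at $u$. The walks of $v\sigma$ and $u\sigma$ end at the distinct leaves $\mathit{sift}(v\sigma)$ and $\tau(u,\sigma)=\tau^*(v\sigma)$. So they part at $w$, which means that $\mathcal L_v(\sigma w)\neq\mathcal L_u(\sigma w)$. □

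Prop. 3.2 also shows that Algorithm 1 is the algorithm of Mayr et al. (2023). The first *build* gives their one-state initial hypothesis. The first *update* gives their initial tree, with root $\lambda$ and leaves $\lambda$ and $\gamma$. Every later *update* performs their replacement of a leaf, with the same $u$, $v$ and $x$. Given the same oracle answers, the two formulations produce the same trees and hypotheses.

**Proposition 3.3 (Correctness)** *For every $\mathcal L$ and $\mathcal S$:*

1. *With the sampling oracle, the probability that Algorithm 1 returns a PDFA of error greater than $\varepsilon$ is at most $\delta$.*
2. *The states of any output $A$ are strings that are pairwise inequivalent in $\mathcal L$. No PDFA equivalent to $\mathcal L$ has fewer states than $A$.*
3. *If $A\equiv_{\mathcal S}\mathcal L$, as is always the case with an exact oracle, then $A$ is irreducible. In every case, $\overline A$ is irreducible and has the same error as $A$.*

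**Proof** (1) Condition on the run up to the $i$-th equivalence query. A hypothesis of error greater than $\varepsilon$ passes that query with probability at most $(1-\varepsilon)^{m_i}\le e^{-\varepsilon m_i}\le\delta2^{-i}$. These bounds sum to $\delta$.

(2) Prop. 3.1 gives the first claim and $|Q|\le n$. The second follows by Prop. 2.1.

(3) Since $|Q|\le n$, the first claim is Prop. 2.1. The second follows from Eq. 1. □

**Corollary 3.1 (Termination)** *If $\mathcal L$ is $\mathcal S$-regular, Algorithm 1 stops after at most $n$ equivalence queries, whichever counterexamples it receives.*

**Proof** Each update and each restart of *build* comes with a new leaf, and only finitely many steps can pass without one of these events or the end of the run. The tree starts with one leaf and never has more than $n$, so there are at most $n-1$ such events. □

The argument allows $\mathcal S$ to have infinitely many classes. When it has finitely many, each call to *build* stops even if $n$ is infinite, because *sift* creates no inner node and degrees are bounded.

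## 4. A reducible output

The proof of Prop. 3.3 in Mayr et al. (2023) infers irreducibility from the inequivalence of the access strings, which is our Prop. 3.3(2). However, access strings are compared in $\mathcal L$, while states are compared in $A$. The two comparisons can differ when $A$ is only approximately correct, so the quotient in our Prop. 3.3(3) cannot be omitted.

**Proposition 4.1** *There are $\mathcal S$, an $\mathcal S$-regular $\mathcal L$ and $\mathcal D$ such that, for all $\varepsilon$ and $\delta$, Algorithm 1 with the sampling oracle returns, with probability 1, a PDFA in which two distinct reachable states have the same behavior.*

**Proof** Let $\Sigma=\{a\}$, let $\mathcal S$ be equality, and let $\mathcal D$ be concentrated on $a^5$. Take four distinct distributions $p,r,s,t$ and define:

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|---|---|
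| $\mathcal L(a^i)$ | $p$ | $r$ | $r$ | $p$ | $r$ | $s$ | $p$ | $t$ | $p$ | $t$ |

This model is eventually constant, hence $\mathcal S$-regular. The oracle returns $a^5$ until $A(a^5)=s$, so the run is deterministic. Tab. 1 lists it. We write $i$ for the leaf $a^i$, and $w\{\dots\}$ for an inner node $w$ with its labeled arcs.

| Round | Tree after *build* | Transitions | $A(a^5)$ |
|---|---|---|---|
| 1 | $0$ | $0\to0$ | $p$ |
| 2 | $\lambda\{p:0,\ r:1,\ s:5\}$ | $0\to1\to1$, $\ 5\to0$ | $r$ |
| 3 | $\lambda\{p:0,\ r:a\{r:1,\ p:2\},\ s:5\}$ | $0\to1\to2\to0$, $\ 5\to0$ | $r$ |
| 4 | $\lambda\{p:aa\{r:0,\ s:3,\ p:6,\ t:8\},\ r:a\{r:1,\ p:2,\ s:4\},\ s:5,\ t:7\}$ | $0\to1\to\cdots\to8\to7$ | $s$ |

Table 1: A run with a reducible output

In round 2 the first disagreement is at $a^3$, where *sift* gives $0$ and $\tau^*$ gives $1$. So $(u,v,x)=(a,a^2,a)$. In round 3 it is at $a^4$, where *sift* creates the leaf $4$ and $\tau^*$ gives $1$. So $(u,v,x)=(\lambda,a^3,aa)$. In round 4, *build* creates the leaves $6$, $7$ and $8$ in turn, sifts $a^9$ to $7$, and the hypothesis is accepted. Its states $6$ and $8$ are reachable, and both have distribution $p$ and successor $7$. □

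The run is the same if *update* sifts all the prefixes of $\gamma$ before locating the first disagreement. The proofs of Sec. 3 also cover that variant.

## 5. Related Work

Bounding the number of states and showing that each counterexample increases it is the plan of Angluin (1987), to whom the union bound in Prop. 3.3(1) is also due. Sec. 2 is the classical residual construction (Nerode (1958)). Classification trees, sifting, and the first-disagreement argument in Prop. 3.2 come from Kearns and Vazirani (1994). That access strings sift to their own leaves is a familiar property of these trees; see Isberner (2015), which also treats non-binary ones. Moving a leaf down before inserting a key is the standard insertion in a trie (Knuth (1973)). It has a counterpart for tables in Rivest and Schapire (1993), where a counterexample contributes only a column and the new state appears when the table is closed. It is also known that intermediate hypotheses of related learners need not be minimal (Steffen et al. (2011); Isberner (2015)). Prop. 4.1 shows that this affects the final output of the present algorithm.

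What this paper adds is the reduction of the whole algorithm to two operations without preconditions. In Kearns and Vazirani (1994) and Mayr et al. (2022, 2023), inequivalence of the access strings has to be re-established for each way of inserting a leaf. For a split, this relies on the analysis of the counterexample, which in turn relies on the tree being valid. Here Prop. 3.1 is proved once, for one leaf at a time, before any hypothesis or counterexample is defined. Initialization becomes an ordinary round, and unbounded degree needs no argument of its own. In particular, the proof dispenses with the tree-induced relation $=_T$, the path sets $\zeta_u$ and the invariant on lowest common ancestors of all pairs of leaves, on which Props. 3.1 to 3.4 of Mayr et al. (2023) are built. Termination no longer refers to quotient automata or to their minimality (their Props. 2.2 and 2.4).

Other proofs concern different learners. Worrell (2017) gives a concise one for a flat set of test words, where separation of the access strings is checked both for closing and for counterexamples. Carrasco et al. (2024) analyzes an adaptation of L\* to language models through a theory of quotients, and van Heerdt et al. (2017) gives a categorical treatment of tables and trees. Mascherbauer and Aichernig (2026) verifies L\* in Lean, deriving termination from a minimality theorem for observation tables. Like us, it separates what needs only genuine counterexamples from what needs an exact oracle.

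## 6. Conclusions

The learner of Mayr et al. (2023) stores a new string only when the search for it fails, and each counterexample makes some search fail. These two facts give termination within $n$ equivalence queries and the bound of $n$ states, and a union bound gives the PAC guarantee. Irreducibility of an exact output follows by counting. An approximate output can be reducible, so an implementation that promises an irreducible PDFA should return the quotient of its last hypothesis.
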